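# Power Mean Field Programming: the Bellman Equation under Sparse Dirichlet Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov decision processes with $N\to\infty$ states, a fixed number $A\ge2$ of actions, independent Dirichlet$(\theta/N,\dots,\theta/N)$ transitions with $\theta$ fixed, and rewards independent of the transitions. We ask which average of the rewards governs the mean optimal value. For nonnegative rewards and a discount factor $\beta<1/A$, it is the arithmetic mean. For $1/A<\beta\le1$, where $\beta=1$ stands for average reward, it is the power mean whose exponent $q>1$ solves $A\beta^q\Gamma(q)\Gamma(\theta+1)=\Gamma(q+\theta)$. Both statements hold up to factors bounded in probability. In the second range we also find the limit law, for convergent reward arrays with bounded $q$-th moment. The mean field equation has a one-parameter family of solutions, and we determine which of them the finite system selects. For $\theta=1$, i.i.d. nonnegative rewards give a bounded optimal average reward exactly when their $A$-th moment is finite. The least expected travel time between two given states, divided by $N^{1/A}$, then converges to a Fréchet law of index $A$.

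## 1 Introduction

An agent with a prior over the parameters of a Markov decision process (MDP) also has a prior over its optimal values. Stamatescu [15] studied this induced law by treating the Bellman equation as a disordered system. With flat Dirichlet transitions, his theory predicts that each Q-value is its own mean-reward plus a deterministic mean field. When the rewards are identically distributed, they enter this field through the average of $\max_a\rho_{sa}$. He names sparse transitions and long horizons as possible sources of failure, and reports that the theory does fail when the Dirichlet parameters equal $1/N$.

For these sparse priors we ask: *which average of the rewards does the mean field compute?*

A single reward shows why the answer can change. It raises the values of the states with an action leading to it, then those of their predecessors, and so on. While the affected states are few, each of them can choose the useful action, so their total value is multiplied on average by $\beta A$ per step. If $\beta A>1$ the disturbance grows until it covers the state space. We show that the quantity preserved on average during this growth is a sum of $q$-th powers, and that this sum fixes the tail of the limiting value distribution.

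For independent Dirichlet$(\theta/N)$ transitions, with $\theta$ and $A\ge2$ fixed and rewards independent of the transitions, the consequences are as follows.

- For $1/A<\beta\le1$ and nonnegative rewards, the mean field has the order of $\big(N^{-1}\sum_s\max_a\rho_{sa}^q\big)^{1/q}$. A single unit reward is therefore worth $N^{-1/q}$, rather than $N^{-1}$.
- For $1/A<\beta<1$ and convergent reward arrays with bounded $q$-th moment, values at random states are asymptotically independent exactly when the largest positive reward is $o(N^{1/q})$.
- For i.i.d. rewards with a finite moment of order $q$, taken at $\beta=1$, the mean field has the same deterministic limit along every sequence $\beta_N\to1$.
- The least expected travel time between two given states has order $N^{1/q}$, again with $q$ taken at $\beta=1$. We identify its limit law up to a scale constant.

The main difficulty is that the values depend on the transition probabilities that multiply them. We remove it with an exact identity: relabelling the successor states by the rank of their optimal value leaves the law of the transition array unchanged.

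### 1.1 Outline

Section 2 gives the setting and related work. Section 3 collects the tools, including the ranking identity. Section 4 states and proves the limit theorem, and Section 5 derives its consequences. Section 6 discusses the results. Estimates for Dirichlet arrays are proved in the appendix.

## 2 Bayesian reinforcement learning with sparse priors

The MDP has $N$ states, $A\ge2$ actions, mean-rewards $\rho_{sa}$, transition vectors $P_{sa}=(P_{s'|sa})_{s'}$ and discount factor $\beta\in(0,1]$. Its Bellman operator is
$$(T_Pv)_s=\max_a\big(\rho_{sa}+\beta P_{sa}\cdot v\big).$$

**Assumption 1.** (Sparse Dirichlet) The $P_{sa}$ are independent Dirichlet$(\theta/N,\dots,\theta/N)$ vectors, with $\theta>0$ and $A$ fixed. The rewards are deterministic and may depend on $N$. Random rewards independent of $P$ are treated by conditioning.

All transition probabilities are positive almost surely. Hence $T_P$ is a strict contraction in the span seminorm $\max v-\min v$ [12, §6.6]. There is thus a unique pair $(h,g)\in\mathbb R^N\times\mathbb R$ such that
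$$h+g=T_Ph,\qquad h^\downarrow_{\lceil N/2\rceil}=0,\tag{2.1}$$
where $h^\downarrow$ is the decreasing rearrangement of $h$. If $\beta<1$, the optimal values are $V=h+g/(1-\beta)$ and $Q_{sa}=\rho_{sa}+\beta P_{sa}\cdot V$. We define the *mean field* as
$$\bar g_N=g+(1-\beta)\frac1N\sum_sh_s.$$
It equals $(1-\beta)N^{-1}\sum_sV_s$ if $\beta<1$, and the optimal average reward if $\beta=1$.

Let $\mu_\beta$ be the image under $t\mapsto\beta t$ of the measure $A\theta\,t^{-1}(1-t)^{\theta-1}dt$ on $(0,1)$. Its moments
$$\int u^z\mu_\beta(du)=A\beta^z\frac{\Gamma(z)\Gamma(\theta+1)}{\Gamma(z+\theta)}$$
decrease strictly from $\beta A$ to $0$ on $z\ge1$. For $\beta>1/A$ we may therefore define $q=q(\beta)>1$ and $\kappa>0$ by
$$\int u^q\mu_\beta(du)=1,\qquad \kappa=q\int u^q\log(1/u)\,\mu_\beta(du).\tag{2.2}$$
The exponent is continuous and increasing in $\beta$. For $\theta=1$ it solves $q=A\beta^q$.

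**Assumption 2.** (Horizon) The discount factors satisfy $\beta_N\to\beta\in(1/A,1]$. We write $q=q(\beta)$, $q_N=q(\beta_N)$ and $\Lambda_N=N^{1/q_N}$.

**Assumption 3.** (Convergent rewards) Put $R_s=\max_a|\rho_{sa}|$ and $r_s=(\max_a\rho_{sa})_+$. The averages $N^{-1}\sum_sR_s^{q_N}$ are bounded, the empirical law of the vectors $(\rho_{sa})_a$ converges weakly to a law $\nu$, and
$$\frac1N\sum_sr_s^{q_N}\to\int r^q\,d\nu+m,\qquad \frac{r^\downarrow_k}{\Lambda_N}\to b_k\quad(k\ge1).$$

Only the boundedness is a real restriction, since the limits then exist along a subsequence. The number $m$ is the part of the $q$-th moment carried by a vanishing fraction of the states. Truncation and Fatou's lemma give $\int R^qd\nu<\infty$ and $\sum_kb_k^q\le m$.

### 2.1 Related work

Fraiman, Lin and Olvera-Cravioto [6] relate Lipschitz recursions on sparse random digraphs to distributional equations on trees. They treat any fixed number of iterations, and treat the fixed point under contraction hypotheses, which yield the attracting solution. Our theorem concerns a regime in which other solutions can be selected, and it includes the undiscounted case.

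Multiple solutions and power tails are known for max-type equations on trees [1, 4, 9]. Our extraction of a tail constant is in the spirit of Goldie's implicit renewal theory [8]. Branching martingales describe stationary distributions of uncontrolled walks [5] and first passage percolation [3] on sparse random graphs.

For controlled walks, Azar et al. [2] showed that a controller can raise stationary probabilities polynomially. The closest work on travel times is by Georgakopoulos, Haslegrave, Sauerwald and Sylvester [7]. They study a walk that is offered two fresh random neighbours at each step, compare choices with power means, and obtain the hitting time bound $n^{1-\Omega(1/\log d)}$ on $d$-regular expanders. Our model is different, and for it we obtain the exact exponent and a limit law. We know of no earlier result of this kind for random MDPs.

## 3 A toolkit from probability

### 3.1 Ranking the successor states

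For a permutation $\sigma$, write $P^\sigma_{j|sa}=P_{\sigma(j)|sa}$. Only the columns are permuted. Let $\sigma(P)$ list the states in decreasing order of $h$, breaking ties by index, and put $\Pi=P^{\sigma(P)}$.

**Lemma 3.1.** *Under Assumption 1, $\Pi$ has the same law as $P$, and $h+g=T_\Pi h^\downarrow$.*

*Proof.* The equation holds because $\Pi_{sa}\cdot h^\downarrow=P_{sa}\cdot h$. Thus $v=h^\downarrow$ solves $v+g=(T_\Pi v)^\downarrow$ with $v_{\lceil N/2\rceil}=0$.

Sorting preserves order and commutes with adding constants, so it is nonexpansive in the span seminorm. The sorted equation therefore has only one normalised solution. Hence $\Pi$ determines $(v,g)$, then $h=T_\Pi v-g$, then $\sigma(P)$, and finally $P$. The map $P\mapsto\Pi$ is injective.

On the set $E_\sigma=\{\sigma(P)=\sigma\}$ this map is a fixed column permutation, which preserves the prior $\mathbb P$. The images $E'_\sigma$ of these sets are disjoint and their probabilities sum to one. So for any Borel set $B$,
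$$\mathbb P(\Pi\in B)=\sum_\sigma\mathbb P(B\cap E'_\sigma)=\mathbb P(B).\qquad\square$$

The vector $h^\downarrow$ still depends on $\Pi$. However, it is monotone, and monotone vectors form a class small enough for uniform laws of large numbers.

### 3.2 The backward cascade

Let $\xi$ be a Poisson process of intensity $\mu_\beta$. It describes the discounted transition probabilities into a given state. The sum $B=\sum_{u\in\xi}u^q$ has mean $1$ and variance $\chi=\int u^{2q}d\mu_\beta<1$.

Start a cascade from one individual of weight $1$. An individual of weight $x$ has children of weights $xu$, where $u$ runs over an independent copy of $\xi$. The sum of the $q$-th powers of the weights in generation $n$ is an $L^2$-bounded martingale. Its limit $W$ satisfies
$$W\overset d=\sum_{u\in\xi}u^qW_u,\qquad \mathbb EW=1,\qquad \operatorname{Var}W=\frac{\chi}{1-\chi}>0,\tag{3.1}$$
where the $W_u$ are independent copies. Since $\xi$ is infinite and $\mathbb P(W=0)<1$, we have $W>0$ almost surely.

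The next lemma expresses this limit through Nerman's martingale [10].

**Lemma 3.2.** *Let $b_1\ge b_2\ge\dots\ge0$ with $\sum b_k^q<\infty$, and let $(\xi_j,B_j)$ be independent copies of $(\xi,B)$. Define $\zeta_n$ as the $n$-th largest of the numbers $b_k$ $(k\ge1)$ and $u\zeta_j$ $(j<n,\ u\in\xi_j)$. Then*
$$\Delta=\sum_n\zeta_n^q(B_n-1)$$
*converges almost surely. It has the law of $\sum_kb_k^q(W_k-1)$, with $W_k$ independent copies of $W$.*

*Proof.* We may assume $b_1>0$. Grow independent cascades from the positive weights $b_k$. Then $\sum_kb_k^q(W_k-1)$ is the sum, by generations, of the orthogonal terms $x_i^q(B^{(i)}-1)$ over all individuals $i$. Also $\mathbb E\sum_ix_i^{2q}=\sum_kb_k^{2q}/(1-\chi)<\infty$.

Only finitely many weights exceed any positive level, so visiting the individuals in decreasing order of weight reaches them all. Revealing offspring at each visit produces independent processes $\xi_n$ and the weights $\zeta_n$. The partial sums of $\Delta$ form an $L^2$-bounded martingale. Given the first $n$ visits, the unvisited individuals form independent cascades. Their part of the sum has second moment $\chi\,\mathbb E\sum_{j>n}\zeta_j^{2q}$, which tends to zero. $\square$

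### 3.3 Dirichlet means and the mean field map

For integrable $X$, let $M(X)$ be the mean of a Dirichlet process with base measure $\theta\,\mathrm{law}(X)$. By [14, 11], $M(X)\overset d=\sum_i\pi_iX_i$. Here the $X_i$ are independent copies of $X$, and the weights $\pi_i$ are independent of them, sum to one, and satisfy $A\,\mathbb E\sum_i\varphi(\beta\pi_i)=\int\varphi\,d\mu_\beta$ for $\varphi\ge0$.

The sparse counterpart of the programming equation of [15] is the map on laws
$$\mathcal T_\nu X=\max_a\big(\rho_a+\beta M_a(X)\big),$$
where $\rho\sim\nu$ and $M_1(X),\dots,M_A(X)$ are independent. Write $\mathcal T_0$ for this map with zero rewards. Let $d_1$ be the Wasserstein distance, let $H_k=\sum_{i<k}\beta^i$, and let $Y$ be a Pareto variable with $\mathbb P(Y>x)=x^{-q}$ for $x\ge1$. Fix throughout a number $p$ with
$$\max\{q-1,(q+1)/2\}<p<q.$$

We use an elementary inequality. If nonnegative terms $t_i$ have finite sum $S$, and $L$ is their sum with one largest term removed, then
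$$L^2\le SL\le\sum_it_i(S-t_i)=\sum_{i\ne j}t_it_j.\tag{3.2}$$

**Lemma 3.3.** *Suppose $x^q\mathbb P(X>x)$ and $x^q\mathbb P(X'>x)$ have the same finite limit, and that $\mathbb P(X<-x)$ and $\mathbb P(X'<-x)$ are $o(x^{-q})$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that*
$$d_1(\mathcal T_\nu^kX,\mathcal T_\nu^kX')\le\beta^kC_\varepsilon+\varepsilon H_k\qquad(k\ge1).$$

*Proof.* We first show that $\mathcal T_0Y$ is stochastically smaller than $Y+C'$ for some constant $C'$. Apply (3.2) to $t_i=\beta\pi_iY_i$. Jensen's inequality gives $\mathbb EL^{2p}\le(\mathbb EY^p)^2<\infty$.

Put $L_i=S-t_i$. If $S>x$ and $L\le x/2$, then $t_i>x-\min(L_i,x/2)$ for some $i$. Given the weights and the other $Y_j$, this inequality has probability at most $(\beta\pi_i)^qx^{-q}(1+CL_i/x)$. Moreover $\mathbb E[L_i\mid\pi]\le\mathbb EY$. By (2.2) and $2p>q+1$, for $x\ge1$,
$$\mathbb P(\mathcal T_0Y>x)\le A\,\mathbb P(S>x)\le x^{-q}+C'x^{-q-1}.$$
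The right side is at most $(x-C')^{-q}$ for $x>C'$, which proves the claim. By induction, $\mathbb E\mathcal T_0^kY\le\mathbb EY+C'H_k$.

The quantile functions of $X$ and $X'$ differ by $o(\min(t,1-t)^{-1/q})$ at both ends of $(0,1)$. So there is a coupling with $|X-X'|\le C_\varepsilon+\varepsilon Y$, where $Y=(2\min(t,1-t))^{-1/q}$ and $t$ is uniform. Run the three recursions with common weights, and the first two with common rewards. Inductively,
$$|\mathcal T_\nu^kX-\mathcal T_\nu^kX'|\le\beta^kC_\varepsilon+\varepsilon\mathcal T_0^kY.$$
Take expectations and rescale $\varepsilon$. $\square$

## 4 Mean field theory for sparse priors

For $\omega\ge0$, run the mean field map from a Pareto initial condition:
$$X_0^\omega=(\omega/\kappa)^{1/q}Y,\qquad X^\omega_{k+1}=\mathcal T_\nu X_k^\omega,\qquad G(\omega)=\lim_{k\to\infty}\frac{\mathbb EX_k^\omega}{H_k}.\tag{4.1}$$
The usual iteration from zero is the case $\omega=0$. The finite system selects the amplitude
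$$\Omega=m+\sum_kb_k^q(W_k-1)\ \ge0.\tag{4.2}$$

**Theorem 4.1.** *Under Assumptions 1–3, the following hold.*

1. *For each $\omega\ge0$ there are an integrable $X$ and a constant $g^\circ$ with*
$$X+g^\circ\overset d=\mathcal T_\nu X,\qquad x^q\,\mathbb P(X>x)\to\omega/\kappa,$$
*such that $G(\omega)$ exists and equals $g^\circ+(1-\beta)\mathbb EX$. If $\beta<1$, then $X_k^\omega$ converges in $d_1$ to $X_\infty^\omega=X+g^\circ/(1-\beta)$.*
2. *$\bar g_N\to G(\Omega)$ in distribution.*
3. *If $\beta<1$, the empirical law of the vectors $(Q_{sa})_a$ converges in distribution, for the weak topology, to the law of $(\rho_a+\beta M_a(X_\infty^\omega))_a$ evaluated at $\omega=\Omega$.*
4. *$N^{-1}\sum_s|h_s|$ is tight, and $\max_sh_s/\Lambda_N\to b_1$ in probability.*

The proof identifies the largest values with the cascade and the typical values with a solution of the mean field equation. A balance of $q$-th powers then links the two.

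### 4.1 Typical arrays

After multiplying the rewards by a constant, we may assume $N^{-1}\sum_sR_s^{q_N}\le1$. Choose $\eta>0$ with $p+\eta\le q_N\le p+1-\eta$ for large $N$. Define the envelope
$$e_j=\Big(\frac{N}{\min(j,N+1-j)}\Big)^{1/q_N}.$$
For each state $s$, consider the list of terms
$$R_s\quad\text{and}\quad\Pi_{j|sa}e_j\quad(a\le A,\ j\le N).\tag{4.3}$$
Let $S_s$ be one plus their sum, and let $L_s$ be $S_s$ minus one largest term. Finally, put
$$Z(n,c)=\sum_{j\le n}\sum_{s,a}(\beta_N\Pi_{j|sa})^{q_N}\mathbf 1\{\beta_N\Pi_{j|sa}>c\},\qquad F_N(c)=\int_{u>c}u^{q_N}\mu_{\beta_N}(du).$$

**Lemma 4.2.**

*(a) $N^{-1}\sum_s(S_sL_s)^p$ is tight.*

*(b) $\sup_{1\le n\le N,\,0\le c\le1}n^{-2/3}|Z(n,c)-nF_N(c)|$ is tight.*

*(c) The bounded Lipschitz distance between the empirical law of $(\lambda\rho_{sa}+\beta_N\Pi_{sa}\cdot v)_a$ and the law of $(\lambda\rho_a+\beta M_a(v))_a$ tends to zero in probability, uniformly over $\lambda\in[0,1]$ and nonincreasing $v$ with $|v_j|\le e_j$. Here $M_a(v)$ is the Dirichlet mean of the empirical law of $v$.*

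*(d) For fixed $J$, the sorted columns $(\beta_N\Pi_{j|sa})_{sa}^\downarrow$, $j\le J$, converge jointly in distribution in $\ell^p$ to the sorted points of independent copies $\xi_j$ of $\xi$.*

By Lemma 3.1 these are statements about independent Dirichlet vectors. They are proved in the appendix.

It suffices to prove parts 2–4 along some subsequence of any given subsequence. By Skorokhod's representation we may thus assume that, almost surely, the quantities in (a) and (b) are bounded and the convergences in (c) and (d) hold for every $J$. The arrays themselves are drawn from their conditional laws given these quantities. Define $\zeta_n$ and $\Delta$ from the $\xi_j$ as in Lemma 3.2, and realise (4.2) as $\Omega=m+\Delta$.

We now fix an outcome. The rest of the proof is deterministic, and constants $C$ may depend on the outcome.

### 4.2 Normalisation

We do not yet know the size of $h$, so we set
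$$\lambda_N^{-1}=\max\Big\{1,\ \max_j|h_j^\downarrow|/e_j\Big\},\qquad v=\lambda_Nh^\downarrow,\qquad\gamma_N=\lambda_Ng.$$
Then $|v_j|\le e_j$, and $v$ is the decreasing rearrangement of
$$y_s=\max_a\big(\lambda_N\rho_{sa}+\beta_N\Pi_{sa}\cdot v\big)-\gamma_N.\tag{4.4}$$
Averaging over $s$ and using (a) shows that $\gamma_N$ is bounded. By Helly's theorem and dominated convergence, any subsequence has a further subsequence on which
$$\lambda_N\to\lambda,\qquad\gamma_N\to\gamma,\qquad v_j/\Lambda_N\to z_j\ \ (j\ge1),\qquad v_{\lceil Nt\rceil}\to f(t)\ \text{ in }L^1(0,1).$$
We work on such a subsequence. Let $X$ have the law of $f$ at a uniform point. By (c),
$$X+\gamma\overset d=\max_a\big(\lambda\rho_a+\beta M_a(X)\big).\tag{4.5}$$

Call $\lambda_Nr_s$ and the numbers $\beta_N\Pi_{j|sa}(v_j)_+$ the *contributions* to $s$. Each is bounded by its counterpart in (4.3). Let $c_s$ be the contribution corresponding to the largest term of (4.3). The other contributions sum to at most $L_s$, and
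$$|(y_s)_+-c_s|\le CL_s,\qquad y_s\ge-\lambda_NR_s-CL_s.\tag{4.6}$$
To see this, delete from (4.4) the constant $\gamma_N$ and everything not corresponding to the largest term. This changes $y_s$ by at most $CL_s$. What remains is $\lambda_N\max_a\rho_{sa}$ if the largest term is $R_s$. Otherwise it is $c_s$, because $A\ge2$.

By (a), $\sum_sL_s^{2p}\le CN$. The second bound in (4.6) therefore gives, for $x\ge1$,
$$\frac{\#\{j:v_j<-x\}}N\le\frac{\#\{s:\lambda_NR_s>x/2\}}N+Cx^{-2p}\le Cx^{-q_N}\big(\lambda_N+x^{-\eta}\big).\tag{4.7}$$
Since $\int R^qd\nu<\infty$, the first inequality implies $\mathbb P(X<-x)=o(x^{-q})$.

### 4.3 The largest values

We have $\max_sL_s\le(CN)^{1/(2p)}=o(\Lambda_N)$. By (4.6), the $n$-th largest contribution over all states therefore differs from $(v_n)_+$ by $o(\Lambda_N)$. Contributions from columns $j>J$ are at most $J^{-1/q_N}\Lambda_N$. Using (d) and Assumption 3, we conclude that $z_n$ is the $n$-th largest of the numbers
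$$\lambda b_k\quad(k\ge1),\qquad uz_j\quad(j\ge1,\ u\in\xi_j).$$
Every $u$ is less than $1$. So the terms with $j\ge n$ are zero or strictly less than $z_n$, and can be discarded. Induction on $n$ gives
$$z_n=\lambda\zeta_n.\tag{4.8}$$

### 4.4 The balance of $q$-th powers

For $x\ge1$ let $\psi_x(y)=(y_+^{q_N}-x^{q_N})_+$. By (4.6), $\psi_x(y_s)$ differs from the sum of $\psi_x$ over the contributions to $s$ by at most $CS_s^{q_N-1}L_s$. Both quantities vanish unless $CS_s>x$. Since $q_N-1+\eta\le p$, their difference is at most $Cx^{-\eta}(S_sL_s)^p$. Summing over $s$ and using (a),
$$\sum_j\psi_x(v_j)=\sum_s\psi_x(\lambda_Nr_s)+\sum_{j,s,a}\psi_x(\beta_N\Pi_{j|sa}v_j)+O(Nx^{-\eta}).\tag{4.9}$$

For $y>0$ let $n(y)=\#\{j:v_j>y\}$. The envelope and the normalisation (2.1) give $n(y)\le Ny^{-q_N}$. For $u\in(0,1]$ and real $w$,
$$\psi_x(uw)=\int_x^\infty q_Ny^{q_N-1}u^{q_N}\,\mathbf 1\{w>y,\ u>x/y\}\,dy.$$
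Inserting this in (4.9), we obtain, uniformly in $x\ge1$,
$$\Phi_N(x)=\frac1N\sum_s\psi_x(\lambda_Nr_s)+\mathcal E_N(x)+O(x^{-\eta}),\tag{4.10}$$
where
$$\Phi_N(x)=\frac1N\int_x^\infty q_Ny^{q_N-1}n(y)\big(1-F_N(x/y)\big)\,dy,$$
$$\mathcal E_N(x)=\frac1N\int_x^\infty q_Ny^{q_N-1}\big[Z(n(y),x/y)-n(y)F_N(x/y)\big]dy.$$

We take the limit of each term, first in $N$ and then in $x$.

*The rewards.* Write $\psi_x(y)=y^{q_N}-\min(y,x)^{q_N}$ for $y\ge0$. By Assumption 3, the reward term tends to $\lambda^qm+\int((\lambda r)^q-x^q)_+d\nu$. This tends to $\lambda^qm$ as $x\to\infty$.

*The fluctuation.* Substitute $y=\Lambda_Nt$ in $\mathcal E_N(x)$. The integrand vanishes for $t\ge1$. For $t<1$, (b) bounds it by
$$Ct^{q_N-1}n(\Lambda_Nt)^{2/3}\le Ct^{-2/3}.\tag{4.11}$$
For $t>0$ different from all the $z_j$, (d) shows that the bracket converges to $\sum_{j:z_j>t}(B_j-1)$. By (b), this sum is $O(t^{-2q/3})$. Dominated convergence and (4.8) give
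$$\mathcal E_N(x)\to\lim_{\delta\downarrow0}\sum_{j:z_j>\delta}(z_j^q-\delta^q)(B_j-1)=\lambda^q\Delta.$$

*The left side.* Since $\int u\,d\mu_{\beta_N}\le A$, we have $1-F_N(c)\le Ac^{p-1}$ on $[0,1]$. Dominated convergence gives
$$\Phi_N(e^\tau)\to q\int_0^\infty U(\tau+t)K(t)\,dt,$$
where
$$U(t)=e^{qt}\,\mathbb P(X>e^t)\le1,\qquad K(t)=\int_{u\le e^{-t}}u^q\mu_\beta(du).$$

By (4.10), this limit tends to $\lambda^q\Omega$ as $\tau\to\infty$. The kernel $K$, taken to be zero for $t<0$, is the survival function of a positive random variable with a density, and $q\int K=\kappa$. If $\phi$ is the characteristic function of that variable, the Fourier transform of $K$ at $k\ne0$ is $(\phi(k)-1)/(ik)$. So the transform has no zeros.

We apply Wiener's Tauberian theorem [13, Theorem 9.7]. It states that if $U$ is bounded, $K\in L^1$ has a Fourier transform without zeros, and $\int U(\tau+t)K(t)dt\to w\int K$, then the same holds with any integrable function in place of $K$. Take the indicators of $[0,\delta]$ and $[-\delta,0]$, use that $e^{-qt}U(t)$ is nonincreasing, and let $\delta\downarrow0$. This yields
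$$x^q\,\mathbb P(X>x)\to\lambda^q\,\Omega/\kappa.\tag{4.12}$$

### 4.5 Selection of the solution

We first show that $\lambda>0$. Suppose instead that $\lambda=0$. Then both tails of $X$ are $o(x^{-q})$, and (4.5) gives $\mathcal T_0^kX\overset d=X+\gamma H_k$. Apply Lemma 3.3 with $X'=0$.

- If $\beta<1$, it shows that $X$ is constant.
- If $\beta=1$, it shows that $\gamma=0$. Then $\mathbb E\max_aM_a(X)=\mathbb EX=\mathbb EM_1(X)$. The independent variables $M_a(X)$ are thus equal almost surely, hence constant, and again $X$ is constant.

By monotonicity and $v_{\lceil N/2\rceil}=0$, it follows that $v_{\lceil Nt\rceil}\to0$ uniformly on compact subsets of $(0,1)$.

For large $N$ we have $\lambda_N<1$, so $|v_j|=e_j\ge1$ for some $j=j_N$. The uniform convergence forces $e_{j_N}\to\infty$. There are two cases.

If $v_j=-e_j$, take $x=e_j/2$. The left side of (4.7) is at least $(2x)^{-q_N}$, which is impossible for large $N$.

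If $v_j=e_j$, take $x=e_j/3$. Restricting the integral to $[x,2x]$ gives
$$\Phi_N(x)\ge\big(1-F_N(\tfrac12)\big)\,x^{q_N}\frac{n(2x)}N\ge\big(1-F_N(\tfrac12)\big)3^{-q_N},$$
which is bounded away from zero. But $z_1=0$ by (4.8), so (4.11) and dominated convergence give $\sup_x|\mathcal E_N(x)|\to0$. The reward term in (4.10) is at most $\lambda_N$. The right side of (4.10) therefore tends to zero, a contradiction.

Hence $\lambda>0$. Put $X^\circ=X/\lambda$ and $g^\circ=\gamma/\lambda$. By (4.5), $X^\circ+g^\circ\overset d=\mathcal T_\nu X^\circ$. By (4.7) and (4.12), Lemma 3.3 applies to $X^\circ$ and $X_0^\Omega$, and gives
$$d_1(X^\circ+g^\circ H_k,\ X_k^\Omega)\le\beta^kC_\varepsilon+\varepsilon H_k.$$
Divide by $H_k$, let $k\to\infty$, and then let $\varepsilon\to0$. We find that $G(\Omega)$ exists and
$$G(\Omega)=g^\circ+(1-\beta)\mathbb EX^\circ=\lim\bar g_N.$$
If $\beta<1$, the same bound gives $X_k^\Omega\to X^\circ+g^\circ/(1-\beta)$ in $d_1$. Lemma 4.2(c) then identifies the limiting empirical law of the Q-values.

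These limits do not depend on the subsequence chosen in Section 4.2, which proves parts 2 and 3. Part 4 follows from $\liminf\lambda_N>0$ and $z_1=\lambda b_1$.

We have also proved part 1 for $\omega=\Omega$. For a prescribed $\omega$, apply this with $\beta_N=\beta$ to a different reward array. Take a typical i.i.d. sample from $\nu$, and replace all rewards at the first $\lfloor\sqrt N\rfloor$ states by $(\omega N/\lfloor\sqrt N\rfloor)^{1/q}$. Then $m=\omega$ and $b_1=0$, so $\Omega=\omega$. $\square$

## 5 Power mean field programming

Assumption 1 is in force throughout this section. Write $\|r\|_z=(N^{-1}\sum_sr_s^z)^{1/z}$.

### 5.1 The power mean law

**Corollary 5.1.** *Let the rewards be nonnegative and not all zero, and otherwise arbitrary.*

1. *If $\beta A<1$, then $N^{-1}\sum_sV_s\ge\|r\|_1$ and $\mathbb E\,N^{-1}\sum_sV_s\le\|r\|_1/(1-\beta A)$.*
2. *Under Assumption 2, both $\bar g_N/\|r\|_{q_N}$ and its reciprocal are tight.*

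*Proof.* Let $J_{ss'}=\sum_aP_{s'|sa}$. Then $r\le V\le r+\beta JV$. The matrix $J^k$ has row sums $A^k$, so $V\le\sum_k\beta^kJ^kr$ when $\beta A<1$. By symmetry, each column sum of $J^k$ has expectation $A^k$. This proves part 1.

For part 2, rescale so that $\|r\|_{q_N}=1$ and pass to a subsequence satisfying Assumption 3. It remains to show that $G(\Omega)>0$ almost surely. Taking means in Theorem 4.1(1) and using Jensen's inequality,
$$G(\omega)=\mathbb E\max_a\big(\rho_a+\beta(M_a(X)-\mathbb EX)\big)\ge\int r\,d\nu.$$
If the last integral is zero, then $\nu=\delta_0$ and $m=1$, so $\Omega>0$ almost surely. For $\omega>0$ the variable $X$ has a power tail, so it is not constant. By its fixed point equation, neither are the $M_a(X)$. The expected maximum is then strictly positive. $\square$

### 5.2 Independence and self-averaging

**Corollary 5.2.** *Under Assumptions 2 and 3 with $\beta<1$, the optimal values at two independent uniformly chosen states are asymptotically independent if and only if $b_1=0$.*

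*Proof.* By Theorem 4.1(3), the limiting pair is conditionally i.i.d. given $\Omega$, with the law of $X_\infty^\Omega$. Such a pair is independent exactly when this law is deterministic. Its tail determines $\Omega$, and $\operatorname{Var}\Omega=\operatorname{Var}(W)\sum_kb_k^{2q}$. $\square$

**Corollary 5.3.** *Let the $\rho_{sa}$ be i.i.d. with a fixed law, independent of $P$, and let $\beta\in(1/A,1]$.*

1. *If $\mathbb E|\rho|^q<\infty$, then $\bar g_N\to G(0)$ in probability along every sequence $\beta_N\to\beta$ with $\beta_N\le\beta$.*
2. *If $\rho\ge0$, $\mathbb E\rho^q=\infty$ and $\beta_N=\beta$, then $\bar g_N\to\infty$ in probability.*

*Proof.* In the first case $R_s^{q_N}\le1+R_s^q$. The strong law and truncation show that Assumption 3 holds almost surely with $m=0$, so $\Omega=0$. In the second case $\|r\|_q\to\infty$ almost surely, and Corollary 5.1 applies. $\square$

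### 5.3 Example: travelling to a goal

Let $\tau_N$ be the least expected time to reach state $1$ from state $2$, for a controller who knows $P$.

**Corollary 5.4.** *Take $q$ and $W$ at $\beta=1$, and let $c=G(1)$ be computed from (4.1) with $\beta=1$ and zero rewards. Then $0<c<\infty$ and*
$$N^{-1/q}\tau_N\to c^{-1}W^{-1/q}\quad\text{in distribution}.$$
*For $\theta=1$ we have $q=A$, and for every $x>0$,*
$$\mathbb P\big(\tau_N\le xN^{1/A}\big)\to\exp\big(-(cx)^{-A}\big).$$

*Proof.* Set $\beta_N=1$. Give reward $\Lambda_N$ at state $1$ and zero elsewhere. Then $\nu=\delta_0$, $m=b_1=1$ and $\Omega=W$. By homogeneity $G(\omega)=c\,\omega^{1/q}$, so $g\to cW^{1/q}$ in distribution. Corollary 5.1 gives $c>0$.

All transitions are positive, so $g>0$. For $s\ne1$ we have $h_s+g=\max_aP_{sa}\cdot h$, so $h$ attains its maximum at state $1$. The vector $t_s=(h_1-h_s)/g$ satisfies
$$t_1=0,\qquad t_s=1+\min_aP_{sa}\cdot t\quad(s\ne1).$$
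Since $P_{1|sa}>0$, these equations have a unique solution, namely the least expected hitting times. By Theorem 4.1(4), $h_1/\Lambda_N\to1$. By the same statement and the symmetry of the states $s\ne1$, $h_2$ is tight. This proves the first limit.

For $\theta=1$, $\mu_1(du)=A\,du/u$, so $q=A$. The points $u^A$, $u\in\xi$, have intensity $dw/w$ on $(0,1)$. By (3.1), the Laplace transform $\mathcal L$ of $W$ satisfies
$$\log\mathcal L(t)=-\int_0^t\big(1-\mathcal L(w)\big)\frac{dw}w.$$
Thus $t\mathcal L'=-\mathcal L(1-\mathcal L)$, and $\mathbb EW=1$ forces $\mathcal L(t)=1/(1+t)$. So $W$ is standard exponential, which gives the Fréchet law. $\square$

## 6 Discussion

### 6.1 Interpretations of the theory

Consider the prior with parameters $1/N$, and two actions. A single unit reward produces a mean field of order $N^{-1}$ for $\beta<1/2$. The order is about $N^{-0.60}$ at $\beta=0.9$, and $N^{-1/2}$ for average reward. A discount factor only slightly above $1/A$ is enough to change the exponent.

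Above the threshold, the limiting reward distribution $\nu$ no longer determines the values. One more number is needed, the amplitude $\Omega$. When a few rewards carry a positive share of the $q$-th moment, $\Omega$ depends on the random transitions leading to them, and this randomness is shared by typical states.

Under this prior, a long horizon alone does not destroy self-averaging of the mean field. For i.i.d. rewards with a moment generating function, as in the identical-prior case of [15], Corollary 5.3 gives the same deterministic limit however fast the horizon grows.

### 6.2 Limits of the theory

We have not treated the critical value $\beta=1/A$, or parameters $\theta$ and $A$ that vary with $N$. At $\beta=1$ we prove convergence of the optimal average reward, but not of the empirical law of $h$. The constant $c$ is defined by (4.1), and we have no closed form for it. Lemma 3.1 needs exchangeable successor states, so it does not apply to a general posterior after transitions have been observed.

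### 6.3 Further technical challenges

Corollary 5.4 concerns a given goal. The diameter of the MDP concerns the hardest goal, and should depend on the lower tail of $W$. For $\theta=1$, the least of $N$ independent exponential variables has order $1/N$. This suggests a diameter of order $N^{2/A}$, which we have not proved.

## Appendix: Proof of Lemma 4.2

By Lemma 3.1, the rows of $\Pi$ are independent Dirichlet vectors. In particular $\mathbb E\Pi_{j|sa}=1/N$, and $\mathbb E\Pi_{j|sa}\Pi_{k|sa}\le N^{-2}$ for $j\ne k$.

**(a)** Since $q_N\ge p+\eta$, the averages $N^{-1}\sum_je_j^p$ are bounded. Jensen's inequality gives
$$\mathbb E(\Pi_{sa}\cdot e)^p\le C,\qquad\mathbb E\Big(\sum_{j\ne k}\Pi_{j|sa}\Pi_{k|sa}e_je_k\Big)^p\le\Big(\frac1N\sum_je_j^p\Big)^2\le C.$$
By (3.2), $S_sL_s$ is at most $2S_s$ plus the sum of products over ordered pairs of distinct terms of (4.3). Different rows are independent, so $\mathbb E(S_sL_s)^p\le C(1+R_s^p)$. Average over $s$ and apply Markov's inequality.

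**(b)** The variable $Z(n,c)$ is a sum over rows of independent variables in $[0,1]$. Its mean has the form $n\hat F_N(c)$, where $\hat F_N\le A$ is continuous and nonincreasing. For $t\ge1$, Bernstein's inequality gives
$$\mathbb P\big(|Z(n,c)-n\hat F_N(c)|>tn^{2/3}\big)\le2\exp\big(-tn^{1/3}/(2A+1)\big).$$
For each $n$, choose $n+1$ values of $c$, including $0$ and $1$, such that $n\hat F_N$ varies by at most $A$ between consecutive values. A union bound over these values and over $n$, with monotonicity in $c$, proves (b) with $\hat F_N$ in place of $F_N$.

To compare the two functions, note that $N$ times the Beta$(\theta/N,\theta-\theta/N)$ density equals
$$\theta\big(1+O(1/N)\big)\,t^{-1}(1-t)^{\theta-1}\Big(\frac t{1-t}\Big)^{\theta/N}.\tag{A.1}$$
For $N\ge2$, the last factor differs from $1$ by at most $(\theta/N)\,|\log\frac t{1-t}|\,(1-t)^{-\theta/2}$. Integrating against $t^{q_N}$ gives $\sup_c|\hat F_N(c)-F_N(c)|=O(1/N)$.

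**(c)** Realise $\Pi_{j|sa}=D_{sa}((\frac{j-1}N,\frac jN])$, where the $D_{sa}$ are independent Dirichlet processes on $(0,1]$ with base measure $\theta\,dt$. Then $\Pi_{sa}\cdot v=\int f\,dD_{sa}$ for $f(t)=v_{\lceil Nt\rceil}$. For a fixed integrable $f$ and fixed $\lambda$, the claim follows from the weak law of large numbers and Assumption 3.

All the functions concerned are nonincreasing and bounded in absolute value by the integrable function $\min(t,1-t)^{-1/p}$. For each $\delta>0$, they are covered by finitely many brackets $f_-\le f\le f_+$ with $\int(f_+-f_-)\le\delta$. To construct these, use the envelope near the endpoints and monotone step functions on a finite grid elsewhere.

Replacing $f$ by $f_-$ moves the limiting law by at most $A\delta$. It moves the empirical law by at most $N^{-1}\sum_{s,a}\int(f_+-f_-)\,dD_{sa}$, which converges in probability to a limit at most $A\delta$. A finite grid handles $\lambda$, because $N^{-1}\sum_sR_s\le1$. Let $\delta\to0$.

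**(d)** By (A.1), $NA\,\mathbb P(\beta_N\Pi_{j|sa}>c)\to\mu_\beta((c,1))$ for $c>0$. Two given entries of one row both exceed $c$ with probability at most $(cN)^{-2}$. The rows are independent, so the Poisson limit theorem gives joint convergence of the first $J$ columns to independent Poisson processes on $(0,1]$. Finally,
$$\mathbb E\sum_{s,a}(\beta_N\Pi_{j|sa})^p\,\mathbf 1\{\beta_N\Pi_{j|sa}\le c\}\le Ac^{p-1},$$
and the same bound holds for $\xi$. Letting $c\to0$ gives convergence in $\ell^p$. $\square$
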